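# Harmless Green Simulation: The Price of Never Losing to Standard Monte Carlo, With and Without Normalizing Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Green simulation reuses the output of earlier experiments to estimate the mean in the current one. The mixture likelihood ratio estimator recommended by Feng and Staum can have larger variance than standard Monte Carlo, and it needs normalized likelihoods. We study the cost of removing these two defects when replications are independent given the states. Call an estimator *harmless* if, for every bounded output function, it is unbiased and has no more variance than standard Monte Carlo. We construct a harmless estimator that needs the same likelihood evaluations as the mixture estimator. For outputs in $[0,1]$ and nonatomic inputs, its worst-case variance is at most 4 times the least possible for an unbiased estimator. No harmless estimator guarantees a smaller factor. When likelihoods are seen only at the sampled points, and only up to unknown constants, the best unbiased estimator is a known ratio of permanents. It can lose a factor of $n$ in the $n$th experiment. Nevertheless, after summing over experiments, it loses a factor of at most 6 in the same comparison. This holds for every sequence of states, without ergodicity, overlap, or moment conditions on the likelihoods.

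CCS Concepts: • **Computing methodologies** → **Modeling and simulation**

Additional Key Words and Phrases: Likelihood ratio method, multiple importance sampling, lower bounds, permanents

## 1 INTRODUCTION

Suppose that a simulation model is run every period, with an input distribution set by the current state of the world. An analyst may answer each period's question from that period's replications alone, which is standard Monte Carlo (SMC). Feng and Staum (2017) proposed *green simulation*, which also uses the stored output of earlier periods. They proved that reuse can make variance decrease in inverse proportion to the number of experiments.

Before adopting reuse, the analyst may ask for a guarantee that it does no harm. The weighted likelihood ratio (WLR) estimator of Feng and Staum has such a guarantee, but its weights depend on unknown variances, and the guarantee is lost when these are estimated. They therefore recommend the mixture likelihood ratio (MLR) estimator. With $r$ replications per experiment and mean $\mu$, their Proposition 2.6 allows its variance to exceed that of SMC by almost $\mu^2/r$.

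An excess of this order does occur. Let the old input be uniform on $[0,1/2]$, the current input uniform on $[0,1]$, and the output identically 1. Then SMC is exact, while MLR has variance $1/(9r)$.

### 1.1 Settings

We consider two settings. In the first, likelihoods can be evaluated exactly, as Feng and Staum assume. In the second, each experiment's likelihood is known only up to its own constant, as happens when inputs are generated by rejection sampling. The MLR estimator cannot then be computed. Moreover, each experiment adds one unknown constant and only $r$ observations. In both settings $r$ is fixed, and it may equal 1.

### 1.2 Contributions

We measure an estimator by its worst-case variance over output functions with values in $[0,1]$. For nonatomic inputs, the least value that an unbiased estimator can achieve in experiment $n$ is $\varepsilon_n/(4r)$. Here $\varepsilon_n\in[1/n,1]$ measures how poorly the experiments so far cover the current distribution. Our main results are as follows.

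1. **Harmless reuse costs a factor of exactly 4.** An explicit correction to SMC is unbiased, never increases variance, and has worst-case variance at most $\varepsilon_n/r$ (Theorem 2.3). No harmless estimator guarantees a smaller constant (Theorem 6.1).
2. **Unknown constants can destroy all benefit in one experiment.** Every unbiased estimator that sees only outputs and unnormalized likelihoods at the sampled points can be essentially no better than SMC, even when $\varepsilon_n=1/n$ (Proposition 6.2).
3. **Over a sequence of experiments, unknown constants cost only a constant factor.** The best such estimator is harmless, and its worst-case variances sum to at most $\frac{3}{2r}\sum_n\varepsilon_n$ for every sequence of states (Theorem 5.1). If the likelihoods have an integrable envelope, $3/2$ improves to $1+o(1)$.

### 1.3 Literature Review

The MLR estimator is the balance heuristic of Veach and Guibas (1995). Hesterberg (1995) studied defensive mixtures, along with ratio and regression estimators that are exact for constant outputs but biased. Owen and Zhou (2000) showed that mixture sampling with optimal control variates is at least as good as sampling from any one component with that component's share of the budget; see also Tan (2004). The coefficients must be estimated, so the guarantee for the implemented estimator is asymptotic in the sample sizes. Theorem 2.3 holds exactly, for every $n$ and $r$. Its correction has mean zero by a detailed-balance argument of the kind used in waste recycling (Delmas and Jourdain 2009).

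Estimation with unknown normalizing constants was developed by Vardi (1985), Kong et al. (2003), and Shirts and Chodera (2008). Their theory concerns a fixed number of overlapping distributions and growing sample sizes.

The estimator in Section 3 is not new. It is the infinite swapping estimator (Dupuis et al. 2012), used with independent samples for rare events by Dupuis et al. (2018) and expressed through permanents by Roet et al. (2022). Harchaoui et al. (2020) proved a central limit theorem for a related statistic, assuming i.i.d. data, square integrability, and a spectral gap. Han and Niles-Weed (2024) and Liang and Han (2025) bounded the divergence between a shuffled independent sample and an i.i.d. sample, with applications to compound decisions.

Our contribution for this estimator is a finite-sample comparison with the best unbiased estimator, with a universal constant. The proof uses the same comparison of shuffled and i.i.d. samples, but needs only that their relative entropy is nonnegative. Revealing a matching one edge at a time is familiar from Radhakrishnan (1997).

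## 2 HARMLESS GREEN SIMULATION VIA THE LIKELIHOOD RATIO METHOD

Experiment $k$ has state $X_k$, inputs $Y_k^{(1)},\dots,Y_k^{(r)}$, and outputs $F(Y_k^{(j)})$. The inputs lie in a standard Borel space $\mathcal Y$ with a $\sigma$-finite measure $dy$, and the density $h(y;x)$ is jointly measurable. The following assumptions hold throughout.

- **(A1)** Given the whole state sequence, the inputs are independent, and $Y_k^{(j)}$ has density $h_k=h(\cdot;X_k)$.
- **(A2)** The measurable function $F$ is the same in all experiments. Under $h_n$ it has mean $\mu_n$ and finite variance $\sigma_n^2$.

Assumption (A1) excludes states that are chosen in response to earlier output. We do not assume a common support. All expectations are conditional on the states, except in Corollary 5.4.

Define
$$H_n=\sum_{k=1}^n h_k,\qquad w_n=\frac{h_n}{H_n},\qquad \varepsilon_n=\int h_nw_n\,dy, \tag{1}$$
with $H_0=0$ and $0/0=0$. We write $h_n(B)$ and $H_n(B)$ for integrals over a set $B$. We have $\varepsilon_n\le1$, and the Cauchy–Schwarz inequality gives $\varepsilon_n\ge1/n$. The SMC estimator is $\widehat\mu_n^{SMC}=r^{-1}\sum_jF(Y_n^{(j)})$.

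An *estimator* of $\mu_n$ is a measurable function of the inputs and outputs of the first $n$ experiments and of independent random numbers. It may depend on the densities in any way, but it has no other access to $F$.

**Definition 2.1.** An estimator is *unbiased* if its mean is $\mu_n$ for every bounded $F$. It is *harmless* if, in addition, its variance is at most $\sigma_n^2/r$ for every bounded $F$. Its *worst-case variance* is
$$\mathcal V(\widehat\mu_n)=\sup_{F:\mathcal Y\to[0,1]}\operatorname{Var}[\widehat\mu_n].$$

### 2.1 Mixture Likelihood Ratio Estimator

The MLR estimator is $r^{-1}\sum_{k\le n}\sum_j w_n(Y_k^{(j)})F(Y_k^{(j)})$. It is unbiased. Bounding each summand's variance by its second moment shows that its variance is at most $r^{-1}\int F^2h_nw_n\,dy$. Its worst-case variance is thus at most $\varepsilon_n/r$. Applying it to $F-1/2$ and then adding $1/2$ improves this bound to $\varepsilon_n/(4r)$.

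The latter value is our benchmark. Its optimality is a version of the survey sampling bound of Godambe and Joshi (1965), and we include a proof for completeness.

**Proposition 2.2.** *If $dy$ has no atoms, every unbiased estimator satisfies $\mathcal V(\widehat\mu_n)\ge\varepsilon_n/(4r)$.*

*Proof.* We may assume $\mathcal V(\widehat\mu_n)<\infty$. Take a finite partition of $\mathcal Y$. On each cell $C$, set $F=(1+\xi_C)/2$, where the $\xi_C$ are independent uniform signs. Let $A_C$ be the average of $\widehat\mu_n\xi_C$ over the signs, with all other randomness held fixed.

Unbiasedness gives $\mathbb E A_C=h_n(C)/2$. Also, $A_C=0$ unless some input lies in $C$, which has probability at most $rH_n(C)$. Bessel's inequality in the signs, followed by Cauchy–Schwarz, gives
$$\mathcal V(\widehat\mu_n)\ge\sum_C\operatorname{Var}[A_C]\ge\frac14\sum_C\left(\frac{h_n(C)^2}{rH_n(C)}-h_n(C)^2\right).$$
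Use nested partitions that generate the Borel sets and satisfy $\max_Ch_n(C)\to0$. Then $\sum_Ch_n(C)^2\to0$. By martingale convergence, $\sum_Ch_n(C)^2/H_n(C)\to\int w_n^2H_n\,dy=\varepsilon_n$. □

### 2.2 Difference Likelihood Ratio Estimator

Put $v_n=1-w_n$, the share of the pooled density that comes from old experiments. The *difference likelihood ratio* (DLR) estimator is
$$\widehat\mu_n^{DLR}=\widehat\mu_n^{SMC}+\frac1{r^2}\sum_{j=1}^r\sum_{k<n}\sum_{i=1}^r v_n\big(Y_n^{(j)}\big)\,w_n\big(Y_k^{(i)}\big)\Big(F\big(Y_k^{(i)}\big)-F\big(Y_n^{(j)}\big)\Big). \tag{2}$$
Each term moves weight from a current replication to an old one. Because of the factor $v_n$, a current replication gives up weight only to the extent that old experiments cover its location.

**Theorem 2.3.** *Under (A1)–(A2), for all $n,r\ge1$, the DLR estimator has mean $\mu_n$. If $Y,Y'$ are independent with density $h_n$, then*
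$$\operatorname{Var}\big[\widehat\mu_n^{DLR}\big]\le\frac1{2r}\,\mathbb E\Big[\big(1-v_n(Y)v_n(Y')\big)\big(F(Y)-F(Y')\big)^2\Big]. \tag{3}$$
*Consequently,*
$$\operatorname{Var}\big[\widehat\mu_n^{DLR}\big]\le\frac1r\min\left\{\sigma_n^2,\ \int\big((F-\mu_n)^2+\sigma_n^2\big)h_nw_n\,dy\right\},\qquad \mathcal V\big(\widehat\mu_n^{DLR}\big)\le\frac{\varepsilon_n}{r}. \tag{4}$$

*Proof.* Drop the subscript $n$ from $h_n,w_n,v_n,\mu_n$. Write $q(y,z)=v(y)v(z)$ and $\Delta(y,z)=F(y)-F(z)$. Inside expectations, functions of two arguments are evaluated at $(Y,Y')$. We will use the identity $wH_{n-1}=vh$, and we condition on the current inputs.

The conditional mean of (2) is $\mu+r^{-1}\sum_jm(Y_n^{(j)})$, where
$$m(y)=\int a(y,z)h(z)\,dz,\qquad a=(1-q)\Delta.$$
The kernel $a$ is antisymmetric, so $\mathbb E\,m(Y)=0$ and the estimator has mean $\mu$. Antisymmetry also gives
$$\mathbb E\,m(Y)^2=\tfrac12\mathbb E\big[a\,(m(Y)-m(Y'))\big]\le\tfrac12\big(\mathbb E a^2\big)^{1/2}\big(2\,\mathbb E\,m(Y)^2\big)^{1/2}.$$
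Hence the variance of the conditional mean is at most
$$\frac1{2r}\mathbb E\big[(1-q)^2\Delta^2\big]. \tag{5}$$

The correction in (2) equals $r^{-1}\sum_{k<n}\sum_ig(Y_k^{(i)})$, where
$$g(z)=\frac{w(z)}r\sum_jv\big(Y_n^{(j)}\big)\,\Delta\big(z,Y_n^{(j)}\big).$$
By independence, its conditional variance is at most $r^{-1}\int g^2H_{n-1}\,dz$. Apply Jensen's inequality to the average over $j$, and then symmetrize. The expected conditional variance is at most
$$\frac1r\mathbb E\big[v(Y)^2w(Y')v(Y')\Delta^2\big]=\frac1{2r}\mathbb E\Big[q\,\big(v(Y)w(Y')+w(Y)v(Y')\big)\Delta^2\Big]\le\frac1{2r}\mathbb E\big[q(1-q)\Delta^2\big].$$
Adding (5) proves (3).

For (4), note that $\mathbb E\Delta^2=2\sigma_n^2$ and $1-q\le\min\{1,\,w(Y)+w(Y')\}$. Thus (3) is at most $r^{-1}\min\{\sigma_n^2,\mathbb E[w(Y)\Delta^2]\}$. The last expectation equals the integral in (4), and it is at most $\varepsilon_n$ when $0\le F\le1$. □

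If the densities share a support, $n\ge2$, and $\sigma_n>0$, then (3) is strictly smaller than $\sigma_n^2/r$. Reuse then improves on SMC however distant the old states are.

## 3 GREEN SIMULATION WITHOUT NORMALIZING CONSTANTS

Suppose now that we can evaluate only $\tilde h_k=c_kh_k$, where the constants $c_k>0$ are unknown.

### 3.1 Permutation Likelihood Ratio Estimator

List the pooled inputs as $Z=(Z_1,\dots,Z_{nr})$, and let $\ell(i)$ be the experiment that produced $Z_i$. The joint density and the SMC estimator are given by
$$W(z)=\prod_ih_{\ell(i)}(z_i),\qquad \bar F(z)=\frac1r\sum_{i:\ell(i)=n}F(z_i).$$
For a permutation $\tau$, write $Z_\tau=(Z_{\tau(1)},\dots,Z_{\tau(nr)})$. For a group $\Gamma$ of permutations, let $\mathcal S_\Gamma$ be the $\sigma$-field of events determined by $Z$ and invariant under $\Gamma$. For integrable or nonnegative $U$,
$$\mathbb E[U(Z)\mid\mathcal S_\Gamma]=\frac{\sum_{\tau\in\Gamma}W(Z_\tau)U(Z_\tau)}{\sum_{\tau\in\Gamma}W(Z_\tau)}, \tag{6}$$
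with terms of weight zero omitted. To verify (6), integrate both sides over an invariant event and change variables by each $\tau$.

Let $\mathcal S_n$ correspond to the group of all permutations. The *permutation likelihood ratio* (PLR) estimator is
$$\widehat\mu_n^{PLR}=\mathbb E\big[\widehat\mu_n^{SMC}\mid\mathcal S_n\big]=\frac{\sum_\tau W(Z_\tau)\bar F(Z_\tau)}{\sum_\tau W(Z_\tau)}. \tag{7}$$
It is SMC averaged over the possible assignments of inputs to experiments. The constants $c_k$ cancel in (7). As a conditional expectation of SMC, the PLR estimator has mean $\mu_n$ and variance at most $\sigma_n^2/r$.

Since $\mathcal S_n\subseteq\mathcal S_\Gamma$, restricting (7) to a subgroup cannot reduce variance. We use two instances of this fact.

- **(P1)** Omitting old experiments cannot reduce the variance of PLR. Take the permutations that fix the omitted inputs, whose factors then cancel in (6).
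- **(P2)** The variance with $r$ replications is at most $1/r$ times the variance with one. Take the permutations that preserve the replication index $j$. The weights factor, and (6) becomes the average of $r$ independent copies of the one-replication estimator.

Thus PLR, like WLR, can only gain from an additional experiment. It also satisfies an inverse-variance bound, without estimating any variance. Define
$$s_k^2=\int(F-\mu_n)^2\frac{h_n^2}{h_k}\,dy+\frac{\sigma_n^2}{r}\left(\int\frac{h_n^2}{h_k}\,dy-1\right),$$
with $s_k^2=\infty$ if $h_n$ is not absolutely continuous with respect to $h_k$.

**Proposition 3.1.** *Under (A1)–(A2), if $\sigma_n>0$, then $\operatorname{Var}[\widehat\mu_n^{PLR}]\le\big(r\sum_{k=1}^ns_k^{-2}\big)^{-1}$.*

*Proof.* Let $a_k=s_k^{-2}/\sum_ls_l^{-2}$ and $L_k=h_n/h_k$. Omitting terms with $a_k=0$, set
$$U=\widehat\mu_n^{SMC}+\sum_{k<n}\frac{a_k}r\sum_{i=1}^rL_k\big(Y_k^{(i)}\big)\Big(F\big(Y_k^{(i)}\big)-\widehat\mu_n^{SMC}\Big).$$
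The product of the joint density and $L_k(Y_k^{(i)})\big(F(Y_k^{(i)})-F(Y_n^{(j)})\big)$ changes sign when these two inputs are exchanged. By (6), $\mathbb E[U\mid\mathcal S_n]=\widehat\mu_n^{PLR}$.

Let $d=\widehat\mu_n^{SMC}-\mu_n$. Given the current inputs, $U$ has mean $\mu_n+a_nd$ and variance $r^{-1}\sum_{k<n}a_k^2\operatorname{Var}_{h_k}[L_k(F-\mu_n)-dL_k]$. Since $\mathbb Ed=0$, $\mathbb Ed^2=\sigma_n^2/r$, and $s_n^2=\sigma_n^2$, we get $\operatorname{Var}[U]=r^{-1}\sum_{k\le n}a_k^2s_k^2$. This is the stated bound. □

Apart from the second term of $s_k^2$, the bound is the variance of WLR with exact weights, applied to the centered output $F-\mu_n$.

### 3.2 Optimality

Call an estimator *normalization-free* if it is a fixed, possibly randomized, function of the ordered records
$$\big(\tilde h_1(Z_i),\dots,\tilde h_n(Z_i),F(Z_i)\big),\qquad i=1,\dots,nr,$$
and is unbiased for all densities, all constants $c_k$, and all bounded $F$. This follows the viewpoint of Kong et al. (2003). It excludes finding $c_k$ by evaluating $\tilde h_k$ at further points. The next proof is the completeness argument of Halmos (1946).

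**Proposition 3.2.** *For all densities and bounded $F$, the PLR estimator has the least variance among normalization-free estimators.*

*Proof.* Let $\Phi$ be normalization-free. Averaging out its randomization does not increase variance, so assume it is deterministic. Fix records $(b_{1i},\dots,b_{ni},f_i)$, $i\le nr$, with $\prod_ib_{\ell(i),i}>0$. Build a model on disjoint intervals of lengths $t_1,\dots,t_{nr}$, where $\tilde h_k=b_{ki}$ and $F=f_i$ on interval $i$.

After clearing the normalizing constants, unbiasedness reads
$$\sum_\tau(\Phi-\bar F)(\tau)\prod_ib_{\ell(i),\tau(i)}\,t_{\tau(i)}=0.$$
Here $\tau$ ranges over all maps from $\{1,\dots,nr\}$ to itself, and the estimators are evaluated on the records selected by $\tau$. This polynomial vanishes for all positive $t$, so its coefficient of $t_1\cdots t_{nr}$ is zero. That coefficient is the sum over permutations.

The records were arbitrary, so (6) gives $\mathbb E[\Phi\mid\mathcal S_n]=\widehat\mu_n^{PLR}$ in every model. Conditioning cannot increase variance. □

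## 4 ALGORITHMS FOR THE HARMLESS ESTIMATORS

The triple sum in (2) factors. Define
$$A_G=\frac1r\sum_{j=1}^r(v_nG)\big(Y_n^{(j)}\big),\qquad B_G=\frac1r\sum_{k<n}\sum_{i=1}^r(w_nG)\big(Y_k^{(i)}\big)$$
for $G=F$ and $G=1$. Then
$$\widehat\mu_n^{DLR}=\widehat\mu_n^{SMC}+A_1B_F-A_FB_1.$$
Algorithm 2 of Feng and Staum already computes every value of $w_n$ used here. DLR therefore requires no further simulation or likelihood evaluation.

PLR is harder to compute. The denominator of (7) is a permanent, and the weight of each output is a sum of ratios of permanents. Exact evaluation of permanents is #P-hard (Valiant 1979), although permanents of nonnegative matrices have a fully polynomial randomized approximation scheme (Jerrum et al. 2004).

There is also a simple approximation that is exactly harmless. Start at $z=Z$. Repeatedly propose an exchange of two uniformly chosen coordinates, and accept the result $z'$ with probability $\min\{1,W(z')/W(z)\}$. Average $\bar F$ over a fixed number of steps. Each iterate has density $W$, so the average is harmless by Jensen's inequality.

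With a common support, this chain is irreducible on permutations, and the average converges to (7). We do not bound its mixing time. The PLR bounds in this article concern (7) itself.

## 5 CONVERGENCE OF THE HARMLESS ESTIMATORS

Proposition 3.1 shows a gain only when individual likelihood ratios have finite second moments. Our main theorem needs no such condition. Define
$$\mathcal E_N=\sum_{n=1}^N\varepsilon_n,\qquad M_N=\int\max_{n\le N}h_n\,dy.$$

**Theorem 5.1.** *Under (A1), for every sequence of states and all $N,r\ge1$,*
$$\sum_{n=1}^N\mathcal V\big(\widehat\mu_n^{PLR}\big)\le\frac1r\Big(\mathcal E_N+\min\big\{M_N,\tfrac12\mathcal E_N\big\}\Big). \tag{8}$$
*Moreover, $\mathcal E_N\le M_N(1+\log N)$.*

For nonatomic inputs, Proposition 2.2 shows that (8) is at most 6 times the corresponding sum for any unbiased estimators, including those that know the normalizing constants. If all densities lie below one integrable function, then $M_N$ is bounded while $\mathcal E_N\ge\log N$. The factor is then at most $4+o(1)$.

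By (P2), it suffices to treat $r=1$, and we write $Y_k$ for $Y_k^{(1)}$. Let
$$p_n=\sum_\tau\prod_{k=1}^nh_k(Y_{\tau(k)}),\qquad p_0=1,$$
where $\tau$ ranges over permutations of $\{1,\dots,n\}$. Let $P_{nj}$ be the fraction of this sum that comes from permutations with $\tau(n)=j$. Then $\widehat\mu_n^{PLR}=\sum_jP_{nj}F(Y_j)$. We compare these weights with the MLR weights through
$$K_n=\mathbb E\sum_{j=1}^nP_{nj}\log\frac{P_{nj}}{w_n(Y_j)},$$
omitting terms with $P_{nj}=0$.

The first lemma bounds the sum of the $K_n$. The second converts $K_n$ into a variance bound.

**Lemma 5.2.** *For $r=1$, we have $\sum_{n\le N}K_n\le\frac12\sum_{n\le N}\int h_n(w_n+w_n^2)\,dy$.*

*Proof.* By (6), $K_n=\mathbb E\log\big(P_{nn}/w_n(Y_n)\big)$. Both $-\log P_{nn}$ and $-\log w_n(Y_n)$ are nonnegative with mean at most $\log n$. For the first, the mean is an expected entropy on $n$ points. For the second, use Jensen's inequality.

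Since $P_{nn}=h_n(Y_n)p_{n-1}/p_n$, the ratios telescope:
$$\prod_{n=1}^N\frac{P_{nn}}{w_n(Y_n)}=R\prod_{n=1}^N\frac{H_n(Y_n)}{H_N(Y_n)},\qquad R=\frac{\prod_{n=1}^NH_N(Y_n)}{p_N}.$$
Each $\int h_n\log(H_N/H_n)\,dy$ lies in $[0,N]$, so all logarithms here are integrable.

The variable $R$ is symmetric in the inputs. In computing its mean, we may therefore replace the joint density by its symmetrization $p_N/N!$. This gives $\mathbb ER\le N^N/N!\le e^N$. By Jensen's inequality,
$$\sum_{n\le N}K_n\le N+\int\sum_{n\le N}h_n\log\frac{H_n}{H_N}\,dy.$$

Summation by parts at each $y$, with $0\log0=0$, gives
$$\sum_{n\le N}h_n\log\frac{H_n}{H_N}=\sum_{n\le N}H_{n-1}\log\frac{H_{n-1}}{H_n}=\sum_{n\le N}H_n(1-w_n)\log(1-w_n).$$
Also $N=\sum_n\int H_nw_n\,dy$. The lemma follows because, for $0\le w\le1$,
$$w+(1-w)\log(1-w)=\sum_{m\ge2}\frac{w^m}{m(m-1)}\le\frac{w^2+w^3}2.\qquad\square$$

**Lemma 5.3.** *For $r=1$, we have $\mathcal V(\widehat\mu_n^{PLR})\le K_n+\varepsilon_n/2$.*

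*Proof.* The estimator is linear in $F$, and $F=\int_0^1\mathbf 1\{F>s\}\,ds$. By Jensen's inequality it suffices to treat $F=\mathbf 1_B$. Passing to the complement of $B$ leaves the variance unchanged, so assume $\mu=h_n(B)\le1/2$.

Let $D=\widehat\mu_n^{PLR}-\mu$. Then $\mathbb ED=0$, and $-\mu\le D<1$ almost surely. (If $\mu=0$, then $D=0$.) Define $u=1/2$ on $B$ and $u=-1$ elsewhere, and put $t_j=1+u(Y_j)D>0$.

The inequality $\log z\le z-1$ gives
$$P_{nj}\log\frac{P_{nj}}{w_n(Y_j)}\ge P_{nj}\log t_j+P_{nj}-w_n(Y_j)t_j.$$
Sum over $j$ and take expectations, using $\sum_jP_{nj}=1=\mathbb E\sum_jw_n(Y_j)$. We obtain
$$K_n\ge\mathbb Ef(D)-\mathbb E[DG], \tag{9}$$
where $G=\sum_j(w_nu)(Y_j)$ and
$$f(x)=(\mu+x)\log(1+x/2)+(1-\mu-x)\log(1-x).$$

The variable $G$ is symmetric, and $D=\mathbb E[F(Y_n)-\mu\mid\mathcal S_n]$. By independence of the inputs,
$$\mathbb E[DG]=\mathbb E\big[(F(Y_n)-\mu)G\big]=\int(F-\mu)\,u\,w_nh_n\,dy\le\frac{\varepsilon_n}2. \tag{10}$$
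The last step holds because $(F-\mu)u$ equals $(1-\mu)/2$ on $B$ and $\mu$ elsewhere.

It remains to bound $f$. On $[-\mu,1)$,
$$f''(x)=\frac{4+x-\mu}{(2+x)^2}+\frac{1-x+\mu}{(1-x)^2}.$$
This expression is nondecreasing in $\mu$, since $x\ge-1/2$. If $x\ge0$, replacing $\mu$ by $0$ gives
$$f''(x)\ge\frac{4+x}{(2+x)^2}+\frac1{1-x}\ge(1-x)+(1+x)=2.$$
If $x=-s$ with $0<s\le\mu\le1/2$, replacing $\mu$ by $s$ gives
$$f''(x)\ge\frac2{2-s}+1-\frac{s^2}{(1+s)^2}\ge2+\frac s2-s^2\ge2.$$
As $f(0)=0$, it follows that $f(x)\ge f'(0)x+x^2$. Hence $\mathbb Ef(D)\ge\mathbb ED^2$. Combine this with (9) and (10). □

*Proof of Theorem 5.1.* The two lemmas and (P2) give
$$r\sum_{n\le N}\mathcal V\big(\widehat\mu_n^{PLR}\big)\le\mathcal E_N+\frac12\int\sum_{n\le N}h_nw_n^2\,dy.$$
Since $w_n\le1$, the last term is at most $\mathcal E_N/2$.

Now fix $y$ with $b=\max_{n\le N}h_n(y)>0$. For $s\in(H_{n-1},H_n]$ we have $w_n\le\min\{1,b/s\}$. Therefore, for $a\in\{1,2\}$,
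$$\sum_{n\le N}h_nw_n^a\le\int_0^{Nb}\min\{1,b/s\}^a\,ds. \tag{11}$$
The right side is at most $2b$ for $a=2$, and it equals $b(1+\log N)$ for $a=1$. Integrating over $y$ proves the remaining claims. □

For stationary states, Theorem 5.1 also controls each individual experiment.

**Corollary 5.4.** *Assume (A1), and suppose that the state process is stationary and $\mathbb E\,F(Y_1^{(1)})^2<\infty$. Let $e_n=\mathbb E(\widehat\mu_n^{PLR}-\mu_n)^2$, where expectations now average over the states too. Then $e_n$ is nonincreasing and tends to zero. If $0\le F\le1$, then*
$$e_n\le\frac{3\,\mathbb E\,\mathcal E_n}{2nr}\le\frac{3(1+\log n)\,\mathbb EM_n}{2nr}.$$

*Proof.* Omit the first experiment. By (P1) and stationarity, $e_n\le e_{n-1}$. Thus $ne_n\le\sum_{k\le n}e_k$, and Theorem 5.1 gives the displayed bounds.

Fix $y$ and $c>0$. Apply the argument for (11) to those terms with $h_k(y)\le c$, noting that removing the other terms only lowers the denominators. This yields
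$$\frac1n\,\mathbb E\sum_{k\le n}h_k(y)w_k(y)\le\mathbb E\big[h_1(y)\mathbf 1\{h_1(y)>c\}\big]+\frac{c(1+\log n)}n.$$
The left side is at most $\mathbb Eh_1(y)$, whose integral is 1. Letting $n\to\infty$ and then $c\to\infty$ shows that it tends to zero for almost every $y$. Dominated convergence gives $\mathbb E\,\mathcal E_n/n\to0$, so $e_n\to0$ for bounded $F$.

In general, write $F=F_1+F_2$ with $F_1$ bounded and $\mathbb EF_2(Y_1^{(1)})^2$ arbitrarily small. By (7), the mean squared error for $F_2$ is at most $\mathbb EF_2(Y_1^{(1)})^2/r$ for every $n$. The triangle inequality completes the proof. □

Theorem 5.2 of Feng and Staum gives the rate $1/(nr)$ at a fixed target state. Both harmless estimators attain this rate under a different moment condition.

**Corollary 5.5.** *Assume (A1)–(A2). Let the old states come from a process whose time averages of bounded measurable functions converge almost surely to their integrals under $\pi$. Let the current experiment be run at a fixed state $x$, with output mean $\mu$ and variance $\sigma^2>0$. Define*
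$$\rho(x')=\int\big((F(y)-\mu)^2+\sigma^2\big)\frac{h(y;x)^2}{h(y;x')}\,dy.$$
*If $\pi(\rho<\infty)>0$, then for both DLR and PLR, almost surely,*
$$\limsup_{n\to\infty}\,nr\operatorname{Var}[\widehat\mu_n]\le\Big(\int\rho^{-1}\,d\pi\Big)^{-1}<\infty.$$

*Proof.* Let $\rho_k$ be the value of $\rho$ at the $k$th state. Both variances are at most $(r\sum_k\rho_k^{-1})^{-1}$. For PLR, use Proposition 3.1 and $s_k^2\le\rho_k$. For DLR, use (4) and the Cauchy–Schwarz bound $1/H_n\le\sum_ka_k^2/h_k$, with weights $a_k\propto\rho_k^{-1}$ that sum to one. Finally, $\rho\ge\sigma^2$, so time averages of $\rho^{-1}$ converge. □

## 6 EXTREMAL EXAMPLES

The examples in this section use positive, piecewise constant densities on $[0,1]$. They therefore satisfy the common-support and finite-variance assumptions of Feng and Staum.

### 6.1 A Succession of Rare Regimes

The first example shows that the constant in $\mathcal V(\widehat\mu_n^{DLR})\le\varepsilon_n/r$ is best possible. It also shows that no bound of the form $(a\mathcal E_N+bM_N)/r$ with $a<1$ can replace (8), whatever the constant $b$.

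**Theorem 6.1.** *For every $r\ge1$ and $\delta>0$, there are $N$ and positive densities $h_1,\dots,h_N$ on $[0,1]$ such that $M_N\le\delta\mathcal E_N$ and all harmless estimators satisfy*
$$\sum_{n=1}^N\mathcal V(\widehat\mu_n)\ge(1-\delta)\frac{\mathcal E_N}r.$$
*In particular, $\mathcal V(\widehat\mu_n)\ge(1-\delta)\varepsilon_n/r$ for some $n$.*

*Proof.* A harmless estimator equals zero almost surely when $F\equiv0$. When $F=\mathbf 1_B$, it therefore equals zero almost surely on the event that no input lies in $B$. The complementary event has probability at most $rH_n(B)$. Unbiasedness and Cauchy–Schwarz give
$$\mathcal V(\widehat\mu_n)\ge\frac{h_n(B)^2}{rH_n(B)}-h_n(B)^2. \tag{12}$$

Split $[0,1]$ into intervals $A,B_1,\dots,B_L$, and split $N=Lm$ experiments into $L$ consecutive blocks of length $m$. In block $l$, the input is uniform on $A$ with probability $1-p$ and uniform on $B_l$ with probability $p$.

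If experiment $n$ is the $i$th of block $l$, then $w_n=1/n$ on $A$ and $w_n=1/i$ on $B_l$. With $\gamma_m=\sum_{i\le m}1/i$, we get
$$\mathcal E_N=(1-p)\gamma_N+Lp\gamma_m,\qquad M_N=1-p+Lp.$$
Summing (12), with $B=B_l$ in block $l$, gives
$$r\sum_n\mathcal V(\widehat\mu_n)\ge L\big(p\gamma_m-mrp^2\big).$$

As $L\to\infty$, the ratio of this bound to $\mathcal E_N$ tends to $1-mrp/\gamma_m$, and $M_N/\mathcal E_N\to1/\gamma_m$. Choose $m$ large, then $p$ small, then $L$ large, so that both required inequalities hold strictly.

Finally, replace each $h_n$ by $(1-\eta)h_n+\eta$. The quantities $\mathcal E_N$ and $M_N$ and the right side of (12) are continuous at $\eta=0$. A small $\eta>0$ therefore preserves both inequalities. □

Since PLR is harmless, Proposition 3.2 extends this lower bound to every normalization-free estimator.

### 6.2 Two Regimes That Have Not Been Compared

The second example shows that the sum in Theorem 5.1 cannot be replaced by a single term.

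**Proposition 6.2.** *For every odd $n$, every $r\ge1$, and every $\delta>0$, there are positive densities on $[0,1]$ with $\varepsilon_n=1/n$ such that every normalization-free estimator has $\mathcal V(\widehat\mu_n)\ge(1-\delta)/(4r)$.*

*Proof.* Let $A=[0,1/2)$ and $B=[1/2,1]$. Half of the old experiments have density $2(1-\eta)\mathbf 1_A+\eta$, and the other half have density $2(1-\eta)\mathbf 1_B+\eta$. Take $h_n\equiv1$ and $F=\mathbf 1_B$. Then $H_n\equiv n$, so $\varepsilon_n=1/n$.

At $\eta=0$, every permutation of positive weight assigns the same number of points of $B$ to the current experiment. Thus PLR equals SMC and has variance $1/(4r)$.

The estimator depends only on which inputs lie in $B$, so there are finitely many configurations. On those that are possible at $\eta=0$, the ratio (7) is continuous in $\eta$. The others have vanishing probability, and the estimator always lies in $[0,1]$. Its variance therefore tends to $1/(4r)$ as $\eta\to0$. Apply Proposition 3.2. □

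Here the loss relative to the benchmark approaches a factor of $n$, the largest that a harmless estimator can suffer. The old experiments describe each regime well, but without normalizing constants they say almost nothing about the relative weights of the two regimes. Theorem 5.1 shows that such losses cannot accumulate beyond a constant multiple of the total benchmark variance.

## 7 CONCLUSIONS AND FUTURE RESEARCH

The additive term in the defensive bound of Feng and Staum can be removed by changing the estimator, with no further likelihood evaluations. For outputs in $[0,1]$ and nonatomic inputs, the price in worst-case variance, relative to the best unbiased estimator, is a factor of exactly 4. Without normalizing constants, the price can be a factor of $n$ in one experiment, but it is at most 6 after summing over any sequence of experiments.

Three questions remain open.

- We have placed the best universal factor for PLR between 4 and 6, but we have not determined it. It equals 4 if the second term of (8) can be dropped.
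- We do not know whether the cumulative bound can be attained by a normalization-free estimator that is as cheap to compute as DLR.
- Our proofs use (A1). It is unclear what harmless reuse can achieve when earlier outputs influence later states.

## REFERENCES

J.-F. Delmas and B. Jourdain. 2009. Does waste recycling really improve the multi-proposal Metropolis–Hastings algorithm? An analysis based on control variates. *J. Appl. Probab.* 46, 938–959.

P. Dupuis, Y. Liu, N. Plattner, and J. D. Doll. 2012. On the infinite swapping limit for parallel tempering. *Multiscale Model. Simul.* 10, 986–1022.

P. Dupuis, G.-J. Wu, and M. Snarski. 2018. Infinite swapping using IID samples. arXiv:1811.01406.

M. Feng and J. Staum. 2017. Green simulation: Reusing the output of repeated experiments. *ACM Trans. Model. Comput. Simul.* 27, 4, Article 23.

V. P. Godambe and V. M. Joshi. 1965. Admissibility and Bayes estimation in sampling finite populations. I. *Ann. Math. Statist.* 36, 1707–1722.

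P. R. Halmos. 1946. The theory of unbiased estimation. *Ann. Math. Statist.* 17, 34–43.

Y. Han and J. Niles-Weed. 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

Z. Harchaoui, L. Liu, and S. Pal. 2020. Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

T. Hesterberg. 1995. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 185–194.

M. Jerrum, A. Sinclair, and E. Vigoda. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 671–697.

A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae, and Z. Tan. 2003. A theory of statistical models for Monte Carlo integration. *J. Roy. Statist. Soc. B* 65, 585–604.

Y. Liang and Y. Han. 2025. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

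A. B. Owen and Y. Zhou. 2000. Safe and effective importance sampling. *J. Amer. Statist. Assoc.* 95, 135–143.

J. Radhakrishnan. 1997. An entropy proof of Bregman's theorem. *J. Combin. Theory A* 77, 161–164.

S. Roet, D. T. Zhang, and T. S. van Erp. 2022. Exchanging replicas with unequal cost, infinitely and permanently. arXiv:2205.12663.

M. R. Shirts and J. D. Chodera. 2008. Statistically optimal analysis of samples from multiple equilibrium states. *J. Chem. Phys.* 129, 124105.

Z. Tan. 2004. On a likelihood approach for Monte Carlo integration. *J. Amer. Statist. Assoc.* 99, 1027–1036.

L. G. Valiant. 1979. The complexity of computing the permanent. *Theoret. Comput. Sci.* 8, 189–201.

Y. Vardi. 1985. Empirical distributions in selection bias models. *Ann. Statist.* 13, 178–203.

E. Veach and L. J. Guibas. 1995. Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH '95*, 419–428.
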